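# The Exact Rate Exponent for Instrumental Variable Estimation in Logistic Measurement Error Models with Bounded Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract:** Instrumental variables permit root-n estimation and consistent variable selection in logistic regression with mismeasured predictors when the first-stage error has a parametric distribution. We determine what is possible when that distribution is unknown. The dimensions are fixed, the instruments are continuous and bounded, the measurement error is only assumed to have conditional mean zero and bounded variance, and the coefficient vector is nonzero. We show that, uniformly near any such model, no estimator converges faster than $n^{-\kappa-o(1)}$. The exponent $\kappa<1/2$ is an explicit ratio of elliptic integrals and depends only on how far the instruments move the linear predictor. A conditional moment estimator without smoothing parameters attains this exponent under a nondegeneracy condition, which holds for normal and other supersmooth first-stage errors. Even without that condition, it recovers the direction of the coefficient vector at the root-n rate up to logarithms, and thresholding it selects variables consistently. For the probit link, the loss in rate is at most logarithmic.

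**Keywords:** measurement error; instrumental variable; logistic regression; minimax rate; variable selection; harmonic measure

## 1. Introduction

Regularized estimators such as the Lasso (Tibshirani 1996) and SCAD (Fan and Li 2001) select variables and estimate their effects in one step. The usual benchmark is the oracle property: the selected model is correct, and its coefficients are estimated at the root-n rate. When predictors are subject to measurement error (ME), both goals need additional information, such as knowledge of the error distribution (Ma and Li 2010) or an instrumental variable (IV).

Xue and Wang (2024) obtained the oracle property for generalized linear ME models by the IV method. Their measurement error need only have conditional mean zero. However, they require a parametric distribution for the error in the regression of the true predictor on the instruments. This first-stage error is never observed, so it is natural to ask whether the requirement can be removed.

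Several partial answers are available. Hausman et al. (1991) removed it for polynomial regression. For general nonlinear models, Newey (2001) obtained consistency with a flexible approximation to the unknown distribution. Schennach (2007) and Wang and Hsiao (2011) constructed root-n estimators from Fourier transforms of conditional moments, an approach that relies on instruments of unbounded range. For binary responses, Huang and Wang (2001) exploited independence of the measurement error from the other variables, and Xu et al. (2015) proposed further IV estimators. Minimax rates in a fully Gaussian logistic ME model without instruments were recently studied by Yang and Wu (2026).

These results do not give the attainable accuracy in logistic regression when the instruments are bounded and neither error is modelled. Bounded instruments, such as scores and proportions, are common. Support conditions are also known to affect rates in other semiparametric problems (Khan and Tamer 2010).

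In this paper we find the local minimax exponent for fixed dimension, continuous bounded instruments and a nonzero coefficient vector. The lower bound holds near every such model and excludes uniform root-n estimation. Under a nondegeneracy condition on the first-stage error, the exponent is attained by the Xue–Wang moment criterion with the first-stage distribution left free. The exponent increases continuously from 0 to 1/2 with the range of the instrumented linear predictor. Thus the selection part of the oracle property survives, while the estimation part does not.

The main observation is that the two conditional moments used in this literature are the real and imaginary parts of one analytic function. Harmonic measure is a classical tool for the stability of analytic continuation (Miller 1970; Trefethen 2020). Related complex-analytic arguments give minimax exponents in Polyanskiy et al. (2017), and the passage from stability bounds to rates follows Donoho and Liu (1991). Here a wrong slope appears as a jump of the analytic function, and the task is to find the smallest detectable jump.

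Section 2 presents the estimator and the main theorems. Section 3 treats the probit model for comparison, Section 4 evaluates the exponent, and Section 5 concludes. Assumptions and proofs are in Appendix A.

## 2. The Model and Estimation Method

Let $Y\in\{0,1\}$ and $g(x)=1/(1+e^{-x})$. The predictor $X\in\mathbb R^p$ is unobserved. We observe an iid sample $(Y_i,X_i^*,W_i)$, $i\le n$, with $W\in\mathbb R^l$ and

$$P(Y=1\mid X,X^*,W)=g(\alpha+\beta^TX),\tag{1}$$

$$X^*=X+\delta,\qquad E(\delta\mid X,W)=0,\tag{2}$$

$$X=\Gamma W+U,\qquad U\text{ independent of }W.\tag{3}$$

The distribution $F$ of $U$ is unknown, and its mean serves as the first-stage intercept. Continuous error-free predictors may be included in both $X$ and $W$.

Write $\psi=(\alpha,\beta,\Gamma,F)$. The conditional mean of $(X^*,Y,YX^*)$ given $W=w$ is

$$m(w;\psi)=\int\big(x,\ g(\alpha+\beta^Tx),\ x\,g(\alpha+\beta^Tx)\big)\Big|_{x=\Gamma w+u}\,F(du).\tag{4}$$

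For a fixed constant $K$, let $\Psi$ be the set on which $|\alpha|$, $\|\beta\|$, $\|\Gamma\|$ and $\int\|u\|^2dF$ are at most $K$. We define $\hat\psi$ as a global minimizer over $\Psi$ of

$$L_n(\psi)=\sum_{i=1}^n\big\|(X_i^*,Y_i,Y_iX_i^*)-m(W_i;\psi)\big\|^2.\tag{5}$$

A minimizer exists, because $\Psi$ is compact and $L_n$ is continuous when $F$ carries the weak topology. Variables are selected by $\hat J=\{j:|\hat\beta_j|>\tau_n\}$, where

$$a_n=n^{-1/2}(\log n)^{2l+4},\qquad \tau_n=a_n\log n.$$

Fix a model $P_0$ with parameter $\psi_0$. Let $[t_0-\lambda,t_0+\lambda]$ be the range of $\beta_0^T\Gamma_0W$. Thus $e^{2\lambda}$ is the largest odds ratio that the instruments can produce with $U$ held fixed. Define

$$\kappa(\lambda)=\frac12\cdot\frac{\displaystyle\int_0^{\arctan e^{\lambda/2}}(1-e^{-\lambda}\sin^2\theta)^{-1/2}\,d\theta}{\displaystyle\int_0^{\pi/2}(1-e^{-\lambda}\sin^2\theta)^{-1/2}\,d\theta}\ \in\ \Big(0,\frac12\Big).\tag{6}$$

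Let $\mathcal N_r$ consist of the models satisfying Assumptions A1 and A2 that are within $r$ of $P_0$, both in $(\alpha,\beta,\Gamma)$ and in the bounded-Lipschitz distance between the laws of $(W,U,\delta)$.

Assumptions A1–A3 require a bounded convex instrument support with a density bounded below, second moments, full rank of $\Gamma_0$, and $\beta_0\ne0$. Assumption A4 is the nondegeneracy condition. It holds whenever the characteristic function of $\beta_0^TU$ decays exponentially.

**Theorem 1.** *Suppose that Assumptions A1–A3 hold.*

*(a) There are $r,C>0$ such that, uniformly over $\mathcal N_r$,*

$$\hat\beta=\hat\rho\,\beta+O_p(a_n)\quad\text{for a scalar }\hat\rho\in[1/C,C].$$

*Moreover, $P(\hat J=\{j:\beta_j\ne0\})\to1$ uniformly over the models in $\mathcal N_r$ whose nonzero coefficients are at least $2C\tau_n$ in absolute value.*

*(b) If Assumption A4 also holds, then for every $\eta>0$ there is $r>0$ such that*

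$$\sup_{P\in\mathcal N_r}P\big(|\hat\alpha-\alpha|+\|\hat\beta-\beta\|>n^{-\kappa(\lambda)+\eta}\big)\to0.$$

Part (b) remains true after the coefficients outside $\hat J$ are set to zero, since this changes $\hat\beta$ by at most $\sqrt p\,\tau_n$. The estimator does not use the value of $\lambda$. The next result shows that its exponent cannot be improved.

**Theorem 2.** *Suppose that Assumptions A1–A3 hold. For all $\eta,r>0$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde\beta}\ \sup_{P\in\mathcal N_r}P\big(\|\tilde\beta-\beta\|>n^{-\kappa(\lambda)-\eta}\big)\ge\frac12,$$

*where the infimum is over all estimators. This holds even if $\Gamma$, the law of $W$ and the direction of $(\alpha,\beta)$ are known.*

In particular, knowing which coefficients are zero does not improve the exponent. The bound also holds if some predictors are known to be error-free, provided that one error-prone predictor has a nonzero coefficient.

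To see where (6) comes from, put

$$G(z)=\frac1{1-e^{-z}},\qquad k(z)=zG(z).$$

The function $k$ is analytic in the strip $\Omega=\{|\operatorname{Im}z|<2\pi\}$, and for real $x$,

$$G(x\pm i\pi)=g(x),\qquad k(x\pm i\pi)=xg(x)\pm i\pi g(x).\tag{7}$$

Let $V_0=\alpha_0+t_0+\beta_0^TU$. At the true coefficients, $E(Y\mid W)$ and $E(YX^*\mid W)$ give the values of $Ek(z+V_0)$ on the two segments

$$S_\lambda=\{t\pm i\pi:|t|\le\lambda\}.$$

At a wrong slope, the continuations from the two segments disagree on the real axis. An error $\varepsilon$ on $S_\lambda$ permits an error of about $\varepsilon^{\omega(0)}$ at the origin, where $\omega$ is the harmonic measure of $S_\lambda$ in $\Omega$. Lemma 1 shows that $\omega(0)=2\kappa(\lambda)$.

## 3. Probit ME Model

The polynomial loss in Theorem 2 depends on the link. For the probit link, the two conditional moments satisfy a differential equation that can be checked on any interval.

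**Proposition 1.** *Let $g$ in (1) and (4) be the standard normal distribution function. Under Assumptions A1–A3, there is $r>0$ such that $|\hat\alpha-\alpha|+\|\hat\beta-\beta\|=O_p(a_n)$ uniformly over $\mathcal N_r$.*

The ordering is the reverse of that in two-period binary panel models with bounded covariates, where the logistic link is the favourable case (Chamberlain 2010).

## 4. Numerical Examples

Table 1 gives values of (6). They are evaluations of the formula and are not simulation results.

**Table 1.** The exponent $\kappa(\lambda)$.

| $\lambda$ | 0.25 | 0.5 | 1 | 2 | 3 | 5 |
|---|---|---|---|---|---|---|
| Odds ratio $e^{2\lambda}$ | 1.6 | 2.7 | 7.4 | 55 | 403 | 22,026 |
| $\kappa(\lambda)$ | 0.21 | 0.25 | 0.31 | 0.38 | 0.43 | 0.47 |

The function $\kappa$ is continuous by (6) and increasing by Lemma 1 and the maximum principle. At the two extremes,

$$\kappa(\lambda)\sim\frac{\log(1+\sqrt2)}{\log(1/\lambda)}\quad(\lambda\to0),\qquad \frac12-\kappa(\lambda)\sim\frac{e^{-\lambda/2}}{\pi}\quad(\lambda\to\infty).$$

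**Example 1.** Let $W$ be uniform on $[-1,1]$ and $X=1.5W+U$, with independent normal $U$ and $\delta$. Assumptions A1–A4 hold for large $K$ and $\beta_0\neq0$. If $\beta_0=3$, then $\lambda=4.5$ and the exponent is about 0.47. If $\beta_0=1/3$, then $\lambda=0.5$ and the exponent is about 0.25. For effects of moderate size, the root-n rate of a parametric analysis therefore depends heavily on its distributional assumption.

## 5. Conclusions and Discussion

We have identified the local minimax exponent in the logistic ME model with bounded continuous instruments and an unknown first-stage distribution. Ratios of coefficients, and hence variable selection, retain nearly parametric accuracy. The polynomial loss falls on the common scale of the coefficients, which determines the odds ratios.

The results have three limitations. The dimensions are fixed, and factors of order $n^{o(1)}$ are not determined. When Assumption A4 fails, the lower bound remains valid, but we do not claim that it is attained. Finally, the lower bound uses measurement errors whose distribution depends on $X$, as (2) allows, so it does not apply when they are assumed independent of $X$. It would be interesting to find the exponent when finitely many further conditional moments of $\delta$ are assumed constant.

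## Appendix A

We use the following conditions.

**Assumption A1.** The law of $W$ is fixed. It is supported on a compact convex set $\mathcal W\subset\mathbb R^l$ with nonempty interior and has a density bounded away from zero there.

**Assumption A2.** Equations (1)–(3) hold, $\psi\in\Psi$, and $\operatorname{ess\,sup}E(\|\delta\|^2\mid W)\le K$.

**Assumption A3.** At $P_0$ all bounds involving $K$ are strict, $\Gamma_0$ has rank $p$, and $\beta_0\ne0$.

**Assumption A4.** Let $q(\xi)=\pi\xi\coth\pi\xi$. For every real $(c_0,c_1)\ne(0,0)$, the origin belongs to the support of the tempered distribution with Fourier transform $\{c_0+ic_1q'(\xi)\}Ee^{i\xi V_0}$.

Our convention is $\hat f(\xi)=\int e^{i\xi x}f(x)\,dx$. The function $q'$ is bounded. Hence, if $|Ee^{i\xi V_0}|\le Ce^{-c|\xi|}$, the distribution in Assumption A4 is a nonzero real-analytic function and the assumption holds. This covers normal, logistic and Student laws of $\beta_0^TU$, and every law with an independent normal component.

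Below, $c$ and $C$ denote positive constants that may change from line to line.

We need two facts about the logistic law, whose characteristic function is $\varphi(\xi)=\pi\xi/\sinh\pi\xi$. First, direct integration gives $k=g*g$ on $\mathbb R$, so that $\widehat{k''}=\varphi^2$. Second, for $0<\rho<1$ let $R_\rho$ have the bridge density of Wang and Louis (2003),

$$\frac{\sin\pi\rho}{2\pi(\cosh\rho y+\cos\pi\rho)},$$

and set $R_1=0$. Then $R_\rho$ has characteristic function $\varphi(\xi/\rho)/\varphi(\xi)$, and for $1/2\le\rho\le1$,

$$g(\rho x)=Eg(x+R_\rho),\qquad ER_\rho=0,\qquad E\{R_\rho^2(1+|R_\rho|)^5\}\le C(1-\rho).\tag{A1}$$

The last bound holds because the density is at most $C(1-\rho)/(\cosh\rho y-1)$.

**Lemma 1.** *Let $\omega=\omega_\lambda$ be the bounded continuous function on $\bar\Omega$ that is harmonic in $\Omega\setminus S_\lambda$, equals 1 on $S_\lambda$, and equals 0 on $\partial\Omega$. Then $\omega(0)=2\kappa(\lambda)$. There is $A>0$ such that, for $x\in\mathbb R$ and $|y|\le1$,*

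$$\omega(0)-A(x^2+y^2)\le\omega(x+iy)\le\omega(0)+Ay^2.\tag{A2}$$

**Proof.** Put $s_0=\tanh(\lambda/2)$ and

$$\zeta(z)=\Big(\frac{\cosh z+\cosh\lambda}{1+\cosh\lambda}\Big)^{1/2}.$$

This maps $\{\operatorname{Re}z>0,\ 0<\operatorname{Im}z<\pi\}$ onto the first quadrant. By reflection it maps $\{\operatorname{Re}z>0,\ 0<\operatorname{Im}z<2\pi\}\setminus S_\lambda$ onto the upper half-plane. The slit goes to $[-s_0,s_0]$ and the top edge goes to $(-\infty,-1]$. The parts of the two coordinate axes go to $[-1,-s_0]$ and $[s_0,\infty)$.

The Schwarz–Christoffel integral

$$I(\zeta)=\int_\zeta^\infty\{(s^2-s_0^2)(s+1)\}^{-1/2}ds$$

maps the half-plane onto a rectangle. Its real part is $I(s_0)$ on $[-s_0,s_0]$ and 0 on $(-\infty,-1]$, and it has zero normal derivative on the other two intervals. Even reflection of $\operatorname{Re}I(\zeta(z))/I(s_0)$ in both axes therefore gives $\omega$.

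On the real axis, $\zeta(x)\ge\zeta(0)=1$, so $\omega(x)\le\omega(0)=I(1)/I(s_0)$. The substitution $\sin^2\theta=(1+s_0)/(1+s)$ turns this ratio into $2\kappa(\lambda)$. Finally, $\omega$ is even in $x$ and in $y$ and has bounded second derivatives for $|y|\le1$. This gives (A2). ∎

The next two lemmas hold for both the logistic and the probit link.

**Lemma 2.** *Uniformly over the models satisfying Assumptions A1 and A2,*

$$\|m(\cdot;\hat\psi)-m(\cdot;\psi)\|_{C^2(\mathcal W)}=O_p(a_n).$$

**Proof.** Each coordinate of $m(w;\psi)$ is a sum of at most two terms, each an affine function of $w$ times a function of $\beta^T\Gamma w$. The latter functions are analytic and bounded in $|\operatorname{Im}z|\le\pi/2$, uniformly over $\Psi$. Truncating their Chebyshev series shows that $m(\cdot;\psi)$ is within $1/n$ in $C^2(\mathcal W)$ of a vector of polynomials of degree $d_n=\lceil C\log n\rceil$.

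Thus $m(\cdot;\hat\psi)-m(\cdot;\psi)=\Pi+O(1/n)$, where $\Pi$ belongs to a fixed linear space of dimension $O(d_n^l)$.

Let $\mathbf e$ be the vector of errors in (5) at the true parameter, and let $\|\cdot\|_n$ be the empirical norm. Let $\mathbf e^\circ$ be the projection of $\mathbf e$ on the polynomial space evaluated at $W_1,\dots,W_n$. Given the $W_i$, the errors are independent and centred with bounded covariance, so $E\|\mathbf e^\circ\|_n^2\le Cd_n^l/n$. The inequality $L_n(\hat\psi)\le L_n(\psi)$ gives

$$\|\Pi\|_n^2\le C\big(\|\mathbf e^\circ\|_n\|\Pi\|_n+\|\mathbf e\|_n/n+n^{-2}\big).$$

Hence $\|\Pi\|_n=O_p(d_n^{l/2}n^{-1/2})$.

Markov's inequality on a convex body states that $\|\nabla\Pi\|_\infty\le Cd_n^2\|\Pi\|_\infty$ (Wilhelmsen 1974). So $\|\Pi(w)\|\ge\|\Pi\|_\infty/2$ on the part of $\mathcal W$ within distance $cd_n^{-2}$ of a maximizer. This set has probability at least $cd_n^{-2l}$. Empirical probabilities of balls converge uniformly at rate $n^{-1/2}$, so $\|\Pi\|_\infty\le Cd_n^l\|\Pi\|_n$ with probability tending to one. Two further applications of Markov's inequality finish the proof. ∎

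**Lemma 3.** *Under Assumptions A1–A3, let $r$ be small and let $\psi$ be the parameter of a model in $\mathcal N_r$. Suppose that $\psi'\in\Psi$ and $\|m(\cdot;\psi')-m(\cdot;\psi)\|_{C^2(\mathcal W)}\le\varepsilon\le1$. Then $\|\beta'-\rho\beta\|\le C\varepsilon$ for some $\rho\in[1/C,C]$.*

*Let $[\bar t-\bar\lambda,\bar t+\bar\lambda]$ be the range of $\beta^T\Gamma W$. For $U\sim F$ and $U'\sim F'$, put*

$$V=\alpha+\bar t+\beta^TU,\qquad V'=\alpha+\bar t+\beta^TU',\qquad b=\alpha'/\rho-\alpha.$$

*Then, in $C^2[-\bar\lambda,\bar\lambda]$,*

$$E\{(t+V+i\pi)g(t+V)\}-E\{(t+V'+i\pi)g(\rho(t+V'+b))\}=O(\varepsilon).\tag{A3}$$

**Proof.** The first block of $m$ gives $\Gamma'-\Gamma=O(\varepsilon)$. At a fixed interior point $w$, the gradient of the second block is $Eg'(\alpha+\beta^T\Gamma w+\beta^TU)\,\Gamma^T\beta$. The scalar factor is bounded above, and it is bounded away from zero on $\Psi$ by Chebyshev's inequality. Hence $\Gamma'^T\beta'=\rho\Gamma^T\beta+O(\varepsilon)$ for some $\rho\in[1/C,C]$. Full rank gives the first claim.

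Replacing $(\beta',\Gamma')$ by $(\rho\beta,\Gamma)$ changes $m(\cdot;\psi')$ by $O(\varepsilon)$ in $C^2$, because $F'$ has bounded second moments. Now add $\alpha+i\pi$ times the second block to $\beta^T$ times the third. Restricting $w$ to a segment that joins a minimizer and a maximizer of $\beta^T\Gamma w$ gives (A3). ∎

We now return to the logistic link. The following stability bound is the main step for Theorem 1.

**Lemma 4.** *Consider a sequence along which (A3) holds, with $\varepsilon\to0$, $\bar\lambda\to\lambda$ and $V\Rightarrow V_0$. Suppose that $EV^2$, $EV'^2$, $b$, $\rho$ and $1/\rho$ are bounded. Under Assumption A4, for every $\eta>0$, eventually*

$$\Delta:=|1-\rho|+|b|\le\varepsilon^{2\kappa(\lambda)-\eta}.$$

**Proof.** *Step 1: consistency.* Take any subsequential limit of $\rho$, $b$ and the law of $V'$. In the limit, the left side of (A3) vanishes on $(-\lambda,\lambda)$, and hence on $\mathbb R$ by analyticity. Thus

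$$Eg(t+V_0)=Eg(\rho(t+V'+b)),\qquad E\{V_0g(t+V_0)\}=E\{V'g(\rho(t+V'+b))\}.$$

Let $\varrho(\xi)=e^{ib\xi}\varphi(\xi/\rho)/\varphi(\xi)$, and let $\varphi_0,\varphi_1$ be the characteristic functions of $V_0,V'$. Differentiating in $t$ and taking Fourier transforms gives $\varphi_0=\varrho\varphi_1$ and $\varphi_0'=\varrho\varphi_1'$. Hence $\varrho'=0$ near zero, which forces $b=0$ and $\rho=1$. Along the original sequence, therefore, $\Delta\to0$ and $V'\Rightarrow V_0$.

We may assume $\rho\le1$. Otherwise replace $(t,V,V',\rho,b)$ by $(\rho t,\rho(V'+b),\rho(V+b),1/\rho,-\rho b)$. This preserves the hypotheses and changes $\Delta$ by a factor tending to one.

Suppose that $\Delta>\varepsilon^{2\kappa(\lambda)-\eta}$ along a subsequence. We may also suppose that $b/\Delta\to c_0$ and $(1-\rho)/\Delta\to c_1$, where $|c_0|+|c_1|=1$. Choose $a\in(0,\lambda/2)$ with $2\kappa(\lambda-2a)\ge2\kappa(\lambda)-\eta/2$. Write $\omega=\omega_{\lambda-2a}$ and $N=\log(1/\varepsilon)$.

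*Step 2: an analytic function with a jump.* Let $R=b+R_\rho$ be independent of $V'$. By (A1), $|ER|+ER^2\le C\Delta$.

Fix $\chi\in C_c^\infty(-a,a)$. Let $k_\chi$ and $G_\chi$ be the convolutions of $k$ and $G$ with $\chi$ in the real direction. The poles of $k$ and $G$ are simple, and Cauchy integrals of $\chi$ are smooth up to the boundary. Hence $k_\chi'$ is bounded on $\bar\Omega$. Likewise, $G_\chi$ and $G_\chi'$ extend continuously and boundedly to each closed half of the strip, and

$$G_\chi(x+i0)-G_\chi(x-i0)=-2\pi i\chi(x).$$

Define

$$B(z)=Ek_\chi(z+V)-Ek_\chi(z+V'+R),\qquad D(z)=E\{R\,G_\chi(z+V'+R)\},$$

and $\Phi=B+D$. The function $B$ is analytic in $\Omega$, with $|B|\le C$. The function $D$ is analytic in each half of $\Omega$. Adding and subtracting $G_\chi(z+V')$ shows that $|D|\le C(|ER|+ER^2)\le C\Delta$.

The jump of $\Phi$ across $\mathbb R$ is $-2\pi i\,j(x)$, where

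$$j(x)=E\{R\,\chi(x+V'+R)\},\qquad |j|+|j'|\le C\Delta.$$

By (7) and (A1), $\Phi(t+i\pi)$ is the convolution of the left side of (A3) with $\chi$. The conjugate of (A3) gives the same statement at $t-i\pi$. Therefore $|\Phi|\le Ce^{-N}$ on $S_{\lambda-2a}$.

*Step 3: propagation to the real axis.* Define $\vartheta$ by $\Delta=e^{-N(\omega(0)-\vartheta)}$. Then $\vartheta\ge\eta/2$. Put $\gamma=\eta/(4\pi)$ and

$$\Theta=1+\sup_{x\in\mathbb R}|B(x)|e^{N(\omega(x)-\vartheta)}<\infty.$$

We claim that

$$|\Phi(z)|\exp\{N(\omega(z)-\vartheta+\gamma|\operatorname{Im}z|)\}\le C\Theta.\tag{A4}$$

On $\partial\Omega$ and on the slits, this follows from $2\pi\gamma\le\vartheta$. On both sides of $\mathbb R$, it follows from $|D|\le C\Delta$ and $\omega(x)\le\omega(0)$. In each half of $\Omega$ with its slit removed, the logarithm of the left side is subharmonic and bounded above. The maximum principle proves (A4).

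On the lines $\operatorname{Im}z=\pm N^{-1/2}$, inequalities (A2) and (A4) give

$$|B|e^{N(\omega-\vartheta)}\le(|\Phi|+|D|)e^{N(\omega-\vartheta)}\le C\Theta e^{-\gamma\sqrt N}+C.$$

Between these lines, $B$ is analytic and $\omega$ is harmonic. The maximum principle now gives $\Theta\le C\Theta e^{-\gamma\sqrt N}+C$, so $\Theta\le C$ for large $N$. Using (A4) and the lower bound in (A2),

$$|\Phi(x\pm iN^{-1/2})|\le C\Delta e^{ANx^2-\gamma\sqrt N}.\tag{A5}$$

*Step 4: the jump is negligible.* Integrate $\Phi(z)e^{-2ANz^2}$ along the two sides of $\mathbb R$ and move the contours to $\operatorname{Im}z=\pm N^{-1/2}$. By (A5),

$$\Big|\int j(x)e^{-2ANx^2}dx\Big|\le C\Delta N^{-1/2}e^{-\gamma\sqrt N}.$$

The integral equals $j(0)\{\pi/(2AN)\}^{1/2}+O(\Delta/N)$. Hence $j(0)/\Delta\to0$.

Now $j(0)/\Delta$ is the integral of $\chi$ against the signed measure $\Delta^{-1}E(R;\,V'+R\in dx)$. Since $\xi\varphi'/\varphi=1-q$, this measure has Fourier transform

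$$\frac{-i\varrho'(\xi)}{\Delta}Ee^{i\xi V'}=\frac{\varrho(\xi)}{\Delta}\Big\{b+i\int_1^{1/\rho}q'(s\xi)\,ds\Big\}Ee^{i\xi V'}.$$

This converges pointwise and boundedly to $\{c_0+ic_1q'(\xi)\}Ee^{i\xi V_0}$. The corresponding distribution therefore annihilates every $\chi\in C_c^\infty(-a,a)$, contrary to Assumption A4. ∎

**Proof of Theorem 1.** Lemmas 2 and 3 give the expansion in (a). The selection statement follows because $\tau_n/a_n\to\infty$.

For (b), we may take $\eta<\kappa(\lambda)$. We claim that there are $r,\varepsilon_0>0$ such that, in the setting of Lemma 3 with $\varepsilon\le\varepsilon_0$,

$$|\alpha'-\alpha|+\|\beta'-\beta\|\le\varepsilon^{2\kappa(\lambda)-\eta}.$$

Otherwise there would be a sequence of violations with $r\to0$ and $\varepsilon\to0$. This sequence satisfies the hypotheses of Lemma 4. The left side above is at most $C(\Delta+\varepsilon)$, so Lemma 4 with $\eta/2$ gives a contradiction. By Lemma 2, the claim applies to $\psi'=\hat\psi$ and $\varepsilon=\tau_n$ with probability tending to one uniformly. ∎

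For Theorem 2, we construct a perturbation of the first-stage distribution that hides a change of slope.

**Lemma 5.** *Fix $\eta\in(0,1)$ and put $\Delta=e^{-(2\kappa(\lambda)+3\eta)N}$. Let $d$ be a real function with $\int d=0$ and $|d(v)|\le C\Delta(1+|v|)^{-5}$. For large $N$ and each $u$ in a fixed bounded interval, there is a real function $\mu=\mu_u$, depending measurably on $u$, such that*

$$\int\mu=\int v\mu(v)\,dv=0,\qquad |\mu(v)|\le Ce^{-\eta N}(1+|v|)^{-5},$$

*and, whenever $|t-u|\le\lambda$,*

$$\Big|\int g(t+v)\mu(v)\,dv\Big|+\Big|\int g(t+v)\{v\mu(v)+d(v)\}\,dv\Big|\le Ce^{-(1+\eta)N}.\tag{A6}$$

**Proof.** *Step 1: a Blaschke product.* This step is a standard construction in potential theory (Fisher and Micchelli 1980; Saff and Totik 1997). The function $\omega_\lambda$ is bounded and superharmonic in $\Omega$ and vanishes on the boundary. By the Riesz decomposition, it is the Green potential of a finite positive measure on $S_\lambda$, symmetric under conjugation.

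Approximate this measure weakly by symmetric measures with atoms of mass $1/N$. Their Green potentials $\omega_N$ converge to $\omega_\lambda$ uniformly on $\mathbb R$, because the Green function is uniformly continuous on $\mathbb R\times S_\lambda$ and vanishes at infinity. Lower semicontinuity of the Green function gives $\liminf_N\min_{S_\lambda}\omega_N\ge1$.

Identify $\Omega$ with the unit disc by $\tanh(z/8)$, and let $Q$ be the finite Blaschke product with zeros at the atoms. It is real on $\mathbb R$, and $|Q|=e^{-N\omega_N}\le1$. For large $N$,

$$\max_{S_\lambda}|Q|\le e^{-(1-\eta)N},\qquad \Lambda:=\sup_{\mathbb R}|Q|^{-1}\le e^{(2\kappa(\lambda)+\eta)N}.$$

In particular, $\Delta\Lambda\le e^{-2\eta N}$.

*Step 2: removal of the pole.* Define

$$H(z,v)=G(z+v)-\frac{Q(z-u)}{Q(-v-u)}\,\frac{e^{-(z+v)^2}}{z+v},\qquad B(z)=-\int H(z,v)d(v)\,dv.$$

The poles at $z=-v$ cancel, so $B$ is analytic in $\Omega$ and real on $\mathbb R$. By (7), for $|t-u|\le\lambda$,

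$$\Big|B(t+i\pi)+\int g(t+v)d(v)\,dv\Big|\le C\Delta\Lambda e^{-(1-\eta)N}\le Ce^{-(1+\eta)N}.\tag{A7}$$

For $z=x+iy$ with $|y|\le2\pi-\eta/2$,

$$|H(z,v)-1\{x+v>0\}|\le C\Lambda e^{-|x+v|}.$$

Near $z=-v$, this follows from the maximum principle for $H$ on a unit disc. Put $y_0=2\pi-\eta$. Cauchy's estimate gives the same bound for $\partial_z^2H$ when $|y|\le y_0$. Since $\int d=0$, we obtain, for $|y|\le y_0$,

$$|B(z)|\le C\Delta\Lambda(1+|x|)^{-4},\qquad |B''(z)|\le C\Delta\Lambda(1+|x|)^{-5}.\tag{A8}$$

*Step 3: deconvolution.* Let $\chi_N$ be an even smooth cutoff that equals 1 on $[-N,N]$, vanishes outside $[-N-1,N+1]$, and has derivatives bounded uniformly in $N$. Define $\nu$ by $\hat\nu=\chi_N\widehat{B''}/\varphi^2$, and put $\mu(v)=\nu(-v)$. A contour shift gives

$$\nu=\{B''(\cdot+iy_0)+B''(\cdot-iy_0)\}*K_N,\qquad \hat K_N(\xi)=\frac{\chi_N(\xi)}{2\cosh(y_0\xi)\varphi(\xi)^2}.$$

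The derivatives of $\hat K_N$ of orders 0 to 7 have $L^1$ norms at most $Ce^{\eta N}$. Thus $|K_N(x)|\le Ce^{\eta N}(1+|x|)^{-7}$, and (A8) gives the stated bound on $\mu$. The two moment conditions follow from $\hat\nu(\xi)=O(\xi^2)$ at zero.

Define $B_N$ by $\hat B_N=\chi_N\hat B$. Since $\widehat{k''}=\varphi^2$, the functions $k*\nu$ and $B_N$ have the same second derivative on $\mathbb R$. Both tend to zero at $-\infty$, so they agree on $\mathbb R$ and hence on $\Omega$.

By (A8), $|\hat B(\xi)|\le C\Delta\Lambda e^{-y_0|\xi|}$. Therefore $|B_N-B|\le Ce^{-(\pi-\eta)N}$ on the line $\operatorname{Im}z=\pi$. Combining this with (A7) and (7),

$$(t+i\pi)\int g(t+v)\mu(v)\,dv+\int g(t+v)\{v\mu(v)+d(v)\}\,dv=O(e^{-(1+\eta)N}).$$

Taking imaginary and then real parts proves (A6). The construction is continuous in $u$. ∎

**Proof of Theorem 2.** We construct two models in $\mathcal N_r$ that cannot be distinguished. Fix $\eta\in(0,1)$. Let $N=\frac12\log n$, take $\Delta=n^{-\kappa(\lambda)-3\eta/2}$ as in Lemma 5, and put $\rho=1-\Delta$.

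Draw $(W,U,\delta)$ from $P_0$ and set $(U^\circ,\delta^\circ)=(U,\delta)1\{\|U\|\le M\}$ for a large fixed $M$. Choose a multiple $e$ of a coordinate vector with $\beta_0^Te=1$. If some predictors are known to be error-free, choose an error-prone coordinate. In both models,

$$X=\Gamma_0W+U^\circ+eT,\qquad X^*=\Gamma_0W+U^\circ+\delta^\circ+eT^*.$$

The law of the scalars $(T,T^*)$ given $(W,U^\circ,\delta^\circ)$ will depend only on $U^\circ$ and will satisfy $E(T^*\mid T,U^\circ)=T$. Hence (2) and (3) hold. Write

$$t=\alpha_0+\beta_0^T(\Gamma_0W+U^\circ),\qquad u=\alpha_0+t_0+\beta_0^TU^\circ.$$

Both are bounded, and $|t-u|\le\lambda$.

*The first model.* Its coefficients are $(\rho\alpha_0,\rho\beta_0)$. Fix a small $\sigma>0$ and let $f$ be the density proportional to $(\sigma^2+v^2)^{-2}$. Give $(T,T^*)$ the density

$$p_1(v,v^*)=\frac{f(v)}{4\sigma}\big(1\{|v^*|\le\sigma\}+1\{|v^*-2v|\le\sigma\}\big).$$

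Then $E(T^*\mid T)=T$. Define

$$\tilde p(v,v^*)=Ep_1(v-R_\rho,v^*),\qquad d(v)=E\{R_\rho f(v-R_\rho)\}.$$

By (A1), the conditional density of $(Y=1,T^*=v^*)$ in this model is $\int g(t+v)\tilde p(v,v^*)\,dv$. Also,

$$\int(v^*-v)\tilde p(v,v^*)\,dv^*=-d(v),\qquad \tilde p(v,v^*)\ge c(1+|v|)^{-4}\quad(|v^*|\le\sigma).\tag{A9}$$

We have $\int d=0$ and $d(v)=E[R_\rho\{f(v-R_\rho)-f(v)\}]$. Since $|f'(v)|\le C(1+|v|)^{-5}$, (A1) gives $|d(v)|\le C\Delta(1+|v|)^{-5}$. Lemma 5 therefore supplies $\mu=\mu_u$.

*The second model.* Its coefficients are $(\alpha_0,\beta_0)$, and $(T,T^*)$ has conditional density

$$p_2(v,v^*)=\tilde p(v,v^*)+\Big[\frac{\mu(v)}{2\sigma}+\frac{3v^*}{2\sigma^3}\{v\mu(v)+d(v)\}\Big]1\{|v^*|\le\sigma\}.$$

The added term is $o(1)(1+|v|)^{-4}$, so $p_2\ge0$ for large $n$ by (A9). Its integral over $v$ is zero, so $p_2$ is a density with the same $T^*$-marginal as $p_1$. Its integral over $v^*$ against $v^*-v$ is $d(v)$. By (A9), this gives $E(T^*\mid T,U^\circ)=T$.

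In both models, the conditional second moments of $T$ and $T^*$ are $O(\sigma^2)+o(1)$. By Assumption A3, we can fix $M$ large and $\sigma$ small so that both models belong to $\mathcal N_r$ for all large $n$.

*Comparison.* Reveal $(W,U^\circ,\delta^\circ,T^*,Y)$, which determines the observation. The first three variables have the same law in both models. Given them, the densities of $(Y,T^*)$ agree for $|v^*|>\sigma$. For $|v^*|\le\sigma$, they differ by $O(n^{-(1+\eta)/2})$, by (A6). On that set the first model's densities are bounded away from zero, by (A9) and the boundedness of $t$.

The chi-square divergence for one observation is thus $O(n^{-1-\eta})$. The total variation distance between the two samples tends to zero. The two slopes differ by $\Delta\|\beta_0\|$, so every estimator errs by at least $\Delta\|\beta_0\|/2$ with probability at least $1/2-o(1)$ under one of the models. Since $\eta$ is arbitrary, the theorem follows. ∎

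**Proof of Proposition 1.** In the notation of Lemma 3, put $h(t)=Eg(t+V)$ and $M(t)=E\{(t+V)g(t+V)\}$. Define

$$\tilde h(t)=Eg(\rho(t+V'+b)),\qquad \tilde M(t)=E\{(t+V')g(\rho(t+V'+b))\}.$$

The identity $g''(x)=-xg'(x)$ gives

$$M'=h-h'',\qquad \tilde M'=\tilde h-b\tilde h'-\rho^{-2}\tilde h''.$$

By (A3), $bh'+(\rho^{-2}-1)h''=O(\varepsilon)$ on $[-\bar\lambda,\bar\lambda]$.

At $P_0$, the functions $h'$ and $h''$ are linearly independent on $[-\lambda/2,\lambda/2]$. Otherwise the analytic probability density $h'$ would be an exponential function on all of $\mathbb R$. By continuity, their Gram matrix is uniformly positive definite on $\mathcal N_r$ for small $r$. Thus $|b|+|\rho-1|=O(\varepsilon)$, and Lemmas 2 and 3 complete the proof. ∎
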